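# Convergence Analysis of Contrastive Divergence without Mixing Conditions: A Dichotomy for Restricted Boltzmann Machines Trained on One Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence conditions for Contrastive Divergence in Restricted Boltzmann Machines require the bias of the Gibbs chain to be small. Ma and Wang proved that the log-likelihood of a training example converges if the chain is lengthened as the learning rate falls and the weights grow. This paper shows that the need for such a condition depends on the numerical values assigned to the units. For the usual 0/1 machine and the ±1 machine, no condition is needed: the probability of the example tends to one almost surely, for every size, initial point, number of Gibbs steps, and bounded nonsummable learning rate. Among finite alphabets whose ranges contain zero, this holds exactly when zero is an extreme hidden value or both ranges are symmetric. For every other encoding, the machine can concentrate on the negative of the example, even when the chain length grows like any prescribed power of the training time. For the 0/1 machine we also find the asymptotic weights and the leading constant of the cumulative loss.

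## 1. Introduction

Restricted Boltzmann Machines (RBMs) are usually trained by Hinton's Contrastive Divergence (CD) algorithm [1]. It replaces a sample from the model by the result of $k$ Gibbs steps started at a training example. In practice $k$ is fixed and small, and this case has been hard to analyze. Carreira-Perpiñán and Hinton [2] showed that the fixed points of CD are biased in general. Yuille [3] gave convergence conditions involving the unknown optimal parameter. Sutskever and Tieleman [4] proved that the CD update is not a gradient. Fischer and Igel bounded its bias [5] and observed that the likelihood can deteriorate during training [6]. Jiang et al. [7] and Glaser et al. [8] obtained rates for fully observed exponential families, with a compact parameter set and a sufficiently long chain. Tadić and Doucet [9] analyzed biased gradient methods on the event that the iterates stay bounded. Süleymanoğlu [10] studied the freezing of short chains at large weights.

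The closest work is that of Ma and Wang [11]. They take one training example $x$, the objective $f(w)=-\log p(x;w)$, and an RBM with finitely valued units. For Robbins–Monro learning rates $\gamma_t$, they prove that $f(w_t)$ converges if the law of the chain is within $O(\gamma_t)$ of equilibrium. They ensure this by a number of Gibbs steps that is exponential in the weights and increases as $\gamma_t$ falls. Their theorem does not identify the limit, and it leaves open whether the chain has to grow at all.

In this paper we answer these questions for examples whose coordinates are extreme values of the visible units. For binary units this includes every example. Within the encodings whose ranges contain zero, we find exactly those for which CD with fixed $k$ always converges (Theorems 7 and 10). For them the limit is the global optimum, and constant learning rates are allowed. We know of no earlier theorem giving convergence for fixed $k$, from every initial point, for RBMs of arbitrary size. Of the four combinations of 0/1 and ±1 units, exactly one fails: 0/1 visible units with ±1 hidden units. Our arguments use the single example essentially, and we make no claim for larger training sets.

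The proofs do not treat CD as an approximate gradient method. We first bound the reconstruction errors by adapting Novikoff's perceptron argument [12]. We then show that each hidden unit either stays small or moves almost monotonically. Logarithmic weight growth is familiar from logistic regression [13], reversed memories from Hopfield networks [14], and sensitivity to the encoding from work on centering [15, 16].

Section 2 recalls the algorithm. Section 3 gives the error bound for general energy models. Section 4 proves the results for RBMs, and Section 5 concludes.

## 2. The Contrastive Divergence Algorithm

Let the visible vector $y$ range over $A^m$, where $A\subset\mathbb R$ is finite with at least two elements. Let the hidden variable $h$ range over a finite set. Consider

$$p(y,h;w)=\frac{e^{-E(y,h;w)}}{Z(w)},\qquad F(y;w)=\log\sum_h e^{-E(y,h;w)}. \tag{1}$$

We assume that $E$ is linear in $w$, and that $w$ includes a visible bias $b$ entering through the term $-b\cdot y$.

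Fix a training example $x$. Except in Section 4.4, $x$ is *extreme*: each $x_j$ is $\min A$ or $\max A$. Its *negative* $\bar x$ has the opposite extreme value in every coordinate.

One Gibbs step draws $h$ given $y$ and then a new $y$ given $h$. Write $P_w$ for the resulting kernel on $A^m$. The CD algorithm is

$$y_t\sim P_{w_t}^{k_t}(x,\cdot),\qquad w_{t+1}=w_t+\gamma_t\big[\nabla_wF(x;w_t)-\nabla_wF(y_t;w_t)\big]. \tag{2}$$

This is recursion (21) of [11]. The number $k_t\ge1$ may depend on the history $\mathcal F_t$ before $y_t$ is drawn, and $k_t=\infty$ means exact sampling. The learning rates are deterministic, and throughout we assume

$$0\le\gamma_t\le\bar\gamma,\qquad T_t=\sum_{s<t}\gamma_s\to\infty. \tag{3}$$

We use the notation

$$L_t=\log(e+T_t),\qquad S_t=\sum_{s<t}\gamma_s\mathbf 1[y_s\ne x],\qquad M_t(y)=F(x;w_t)-F(y;w_t).$$

Thus $S_t$ is the weighted number of reconstruction errors, and $f(w_t)=\log\big(1+\sum_{y\ne x}e^{-M_t(y)}\big)$. The kernel $P_w$ is reversible, so for every $k$,

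$$P_{w_t}^k(x,y)=e^{-M_t(y)}P_{w_t}^k(y,x)\le e^{-M_t(y)}. \tag{4}$$

Changing the sign of a unit and of its parameters does not change the algorithm. In proofs we therefore orient each visible unit so that $x_j$ is its largest value. Let $g_j>0$ be the gap to its next value, and put $d=x-y\ge0$.

We write $\Delta u=u_{t+1}-u_t$ and often omit the time index. In particular, $\Delta b=\gamma d\ge0$. Unless stated otherwise, the positive constants $C,\kappa$ and those in $O(\cdot)$ may depend on the sample path, but not on $t$.

## 3. Convergence of CD for General Energy Models

In this section we show that CD makes few reconstruction errors, whatever the length of the chain.

### 3.1. Two Preliminary Lemmas

The first lemma is a standard form of the conditional Borel–Cantelli lemma; see [17].

**Lemma 1.** *Let $\xi_t\in[0,K]$ be $\mathcal F_{t+1}$-measurable. Put $U_t=\sum_{s<t}\xi_s$ and $\hat U_t=\sum_{s<t}\mathbb E[\xi_s\mid\mathcal F_s]$. For $0<\eta\le1$ and $z>0$, with probability at least $1-2e^{-\eta z/K}$,*

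$$|U_t-\hat U_t|\le\eta\hat U_t+z\quad\text{for all }t. \tag{5}$$

*Hence, almost surely, for every $\eta>0$ inequality (5) holds with some finite $z$.*

*Proof.* Let $\lambda=\eta/K$. Since $e^u\le1+u+u^2$ for $|u|\le1$, both processes $\exp\{\pm\lambda(U_t-\hat U_t)-\lambda\eta\hat U_t\}$ are supermartingales. Apply the maximal inequality to each. □

**Lemma 2.** *Almost surely, for every $\varepsilon>0$,*

$$\sum_t\gamma_tM_t(y_t)\,\mathbf 1[M_t(y_t)\ge(1+\varepsilon)L_t]<\infty. \tag{6}$$

*In particular, the steps counted in (6) have a finite sum of learning rates.*

*Proof.* The function $ue^{-u}$ decreases for $u\ge1$. By (4), the expectation of (6) is at most
$$|A|^m(1+\varepsilon)\sum_t\gamma_tL_te^{-(1+\varepsilon)L_t}.$$
This is finite by (3) and comparison with an integral. It suffices to consider rational $\varepsilon$. □

### 3.2. A Bound on the Reconstruction Errors

**Theorem 3.** *For every $w_0$ and every choice of $k_t$, almost surely*

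$$S_t=O(L_t),\qquad \hat S_t=O(L_t),\qquad \|w_t\|=O(L_t). \tag{7}$$

*Proof.* The difference $F(y;w)-w\cdot\nabla_wF(y;w)$ is the entropy of $p(h\mid y;w)$, so it is bounded. The gradient $\nabla_wF$ is also bounded, and the update vanishes when $y_t=x$. Therefore

$$\Delta\|w\|^2\le\gamma_t\mathbf 1[y_t\ne x]\,\big(2M_t(y_t)+C\big).$$

Summing and using Lemma 2 with $\varepsilon=1$ gives $\|w_t\|^2\le C+CL_tS_t$.

On the other hand, each error increases $\sum_jb_j$ by at least $\gamma_t\min_jg_j$. Hence $\|w_t\|\ge\kappa S_t-C$. The two inequalities give $S_t=O(L_t)$ and then $\|w_t\|=O(L_t)$. Lemma 1 gives the bound on $\hat S_t$. □

### 3.3. The Learning Rate and the Number of Gibbs Steps

Theorem 3 says that the chain seldom ends away from $x$. If the chain is long enough, the model itself must then concentrate on $x$.

**Corollary 4.** *If $\sum_t\gamma_t^2<\infty$ and $(\log k_t)/L_t\to\infty$, then $f(w_t)\to0$ almost surely.*

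*Proof.* By (7), every entry of $P_{w_t}$ is at least $e^{-CL_t}$. The total variation distance $\epsilon_t$ between $P_{w_t}^{k_t}(x,\cdot)$ and $p(\cdot;w_t)$ is thus at most $\exp(-k_te^{-CL_t})$. Hence $\sum_t\gamma_t\epsilon_t<\infty$.

The first two derivatives of $f$ are bounded, so

$$\mathbb E[f(w_{t+1})\mid\mathcal F_t]\le f(w_t)+C\gamma_t\epsilon_t+C\gamma_t^2$$

with a deterministic $C$. A nonnegative process satisfying such an inequality with almost surely summable adapted errors converges [18]. Finally,
$$\sum_{s<t}\gamma_s\big(1-p(x;w_s)\big)\le\hat S_t+C=o(T_t),$$
so the limit is zero. □

A short chain can remain near $x$ while the model puts nearly all its mass elsewhere. We next determine when this happens in RBMs.

## 4. Convergence of CD for RBMs

Let $h\in B^n$, where $B\subset\mathbb R$ is finite with at least two elements, and let

$$E(y,h;w)=-b\cdot y-\sum_{i=1}^nh_i\,(c_i+W_i\cdot y).$$

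We call $(A,B)$ the *encoding*. In Sections 4.1–4.3 we assume

$$\min A\le0\le\max A,\qquad \min B\le0\le\max B. \tag{8}$$

This covers 0/1 units, spins, bounded counts, and centered units with fixed offsets. After orientation, $x\ge0$.

Put $\Lambda(u)=\log\sum_{h\in B}e^{hu}$ and $\tau=\Lambda'$. The function $\tau$ is strictly increasing and approaches $\min B$ and $\max B$ exponentially fast. We have $F(y;w)=b\cdot y+\sum_i\Lambda(c_i+W_i\cdot y)$.

For one hidden unit with parameters $(c,W)$, write

$$a=c+W\cdot x,\qquad a'=c+W\cdot y=a-W\cdot d,\qquad Q=1+\|x\|^2.$$

When the sample is $y$, update (2) becomes

$$\begin{aligned}
\Delta c&=\gamma\,[\tau(a)-\tau(a')],\\
\Delta W_j&=\gamma\,[\tau(a)x_j-\tau(a')y_j]=x_j\Delta c+\gamma\tau(a')d_j,\\
\Delta a&=\gamma\,[Q\tau(a)-(Q-x\cdot d)\tau(a')].
\end{aligned} \tag{9}$$

### 4.1. Convergence for Every Number of Gibbs Steps

**Definition 5.** An encoding satisfying (8) is *regular* if one of the following holds:

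- (I) $0$ is the smallest or the largest element of $B$;
- (II) $\min A=-\max A$ and $\min B=-\max B$.

In case (I), orient every hidden unit so that its smallest value is $0$. In case (II), orient every unit for which $|a_t|$ is unbounded so that $\sup_ta_t=\infty$. Let $\beta>0$ be the largest hidden value. Call a unit *active* if $\sup_ta_t=\infty$, and *passive* otherwise.

These notions depend on the whole sample path, and we use them only pathwise. A sequence $u_t$ is *almost increasing* if $\sum_t\max(-\Delta u,0)<\infty$.

**Lemma 6.** *Let the encoding be regular, and let $y_0,y_1,\dots$ be any sequence in $A^m$.*

1. *A passive unit satisfies $c^2+\|W\|^2=O(1+S_t)$.*
2. *For an active unit, $c$ and all $W_j$ are almost increasing. Consequently $a_t\to\infty$.*

*Proof.* By (9), a step with $y_t\ne x$ changes $c^2+\|W\|^2$ by at most

$$2\gamma\,[a\tau(a)-a'\tau(a')]+C\gamma^2.$$

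By (8), $u\tau(u)$ is bounded below on $\mathbb R$. For a passive unit, $a\tau(a)$ is bounded above. Indeed, in case (I) $a$ is bounded above and $\tau>0$, while in case (II) $|a|$ is bounded. This proves part 1.

Now take an active unit. Call an error step *of the first kind* if $x\cdot d>0$, and *of the second kind* if $x\cdot d=0$.

At a step of the first kind, $(Q-x\cdot d)\tau(a')$ is bounded by a constant strictly below $\beta Q$. In case (I) it is at most $\beta\max(Q-x\cdot d,0)$. In case (II) it is at most $\beta|Q-x\cdot d|$, and $0<x\cdot d\le2\|x\|^2<2Q$. Hence there are $a_*$ and $\kappa>0$ such that

$$\Delta a\ge\kappa\gamma\quad\text{at steps of the first kind with }a\ge a_*. \tag{10}$$

Steps of the second kind occur only in case (I). At such a step $d$ is supported on $J=\{j:x_j=0\}$, and $\Delta a=Q\Delta c$. For $j\in J$, (9) shows that $W_j$ never decreases at any step.

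If $\Delta c<0$ at a step of the second kind, then $W\cdot d<0$. Some $j\in J$ therefore has $d_j>0$ and $W_j<0$, and

$$-\Delta c\le\gamma\tau(a')\le\Delta W_j/g_j.$$

The increments that $W_j$ makes while negative have a finite sum. Thus the total decrease $D$ of $c$ over steps of the second kind is finite.

Since the unit is active, $a$ exceeds $a_*+QD$ at some time. By (10), it then stays above $a_*$ forever. Moreover $a_t\ge\kappa S'_t-C$, where $S'_t$ sums the learning rates of the steps of the first kind before $t$. It follows that

$$\sum_{\text{first kind}}\gamma_t\,[\beta-\tau(a_t)]\le C\sum_t e^{-\kappa'S'_t}\,\Delta S'_t<\infty \tag{11}$$

for some $\kappa'>0$. Since $\Delta c\ge-\gamma[\beta-\tau(a)]$, the sequence $c$ is almost increasing.

In case (I), $\Delta W_j\ge x_j\Delta c$. In case (II), every error is of the first kind and $\Delta W_j\ge-\gamma x_j[\beta-\tau(a)]$. So each $W_j$ is almost increasing. The same is then true of $a=c+W\cdot x$, which is unbounded and hence tends to infinity. □

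**Theorem 7.** *Let the encoding be regular. For all $m,n$ there is a deterministic $\kappa>0$ such that, for every extreme $x$, every $w_0$, all learning rates satisfying (3), and all $k_t\ge1$, almost surely*

$$f(w_t)\le T_t^{-\kappa}\quad\text{for all large }t.$$

*In particular, $p(x;w_t)\to1$.*

*Proof.* Fix a path on which (7) holds. By Lemma 6, the parameters of passive units are $O(\sqrt{L_t})$. Those of active units, and all $b_j$, are almost increasing and hence bounded below. Put

$$\theta_j=b_j+\beta\sum_{i\text{ active}}W_{ij}.$$

We first show that $\theta_j$ is large. For every $h$ and every $s\le t$, the field $u=b_j+\sum_ih_iW_{ij}$ at time $s$ is at most $\theta_j(t)+O(\sqrt{L_t})$. Given $h$, the odds of $y_j\ne x_j$ are at least $e^{-g_ju}$. The sample $y_s$ is drawn from $p(\cdot\mid h;w_s)$ for some random $h$, so

$$\hat S_t\ge T_t\exp\big\{-g_j\theta_j(t)-O(\sqrt{L_t})\big\}.$$

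Since $\hat S_t=O(L_t)$, we obtain

$$g_j\theta_j(t)\ge L_t-O(\sqrt{L_t}). \tag{12}$$

We next pass from this bound to all configurations, including those far from $x$. Fix $y\ne x$ and $j$ with $d_j>0$. Then

$$M_t(y)=b\cdot d+\sum_{i\text{ active}}\Gamma_i+O(\sqrt{L_t}),\qquad \Gamma_i=\Lambda(a_i)-\Lambda(a_i-W_i\cdot d). \tag{13}$$

Up to a bounded error, $\Lambda(u)$ equals $\beta\max(u,0)$ in case (I) and $\beta|u|$ in case (II). As $a_i$ is bounded below,

$$\Gamma_i=O(1)+\begin{cases}\beta\min\{W_i\cdot d,\ c_i+W_i\cdot x\}&\text{in case (I)},\\ \beta\min\{W_i\cdot d,\ 2c_i+W_i\cdot(x+y)\}&\text{in case (II)}.\end{cases} \tag{14}$$

In case (II) we have $x+y\ge0$. Thus, in both cases,

$$\Gamma_i\ge\beta\min\{g_jW_{ij},c_i\}-C. \tag{15}$$

In particular $\Gamma_i$ is bounded below. Summing (9) also gives $W_{ij}\le x_jc_i+\beta b_j+C$. Whichever term attains the minimum in (15), we conclude that $W_{ij}\le K_1(b_j+\Gamma_i)+C$, where $K_1$ depends only on the encoding. By (13),

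$$\theta_j\le K_2M_t(y)+O(\sqrt{L_t}),$$

where $K_2$ depends only on the encoding and $n$. Together with (12), this bounds every $M_t(y)$, $y\neq x$, below by a fixed positive multiple of $L_t$ for large $t$. The theorem follows from $f(w_t)\le\sum_{y\ne x}e^{-M_t(y)}$. □

In case (I), even the starting point of the chain is irrelevant.

**Corollary 8.** *In case (I), Theorem 7 holds for any sampler that first selects some $h_t\in B^n$ and then draws $y_t$ from $p(\cdot\mid h_t;w_t)$. This includes persistent CD [19].*

*Proof.* Only the bound $S_t=O(L_t)$ needs a new proof. By Lemma 6 and $h_t\ge0$, the field on unit $j$ is at least $b_j-C\sqrt{1+S_t}$.

When this field exceeds $2L_t/g_j$, an error in coordinate $j$ has conditional probability at most $|A|e^{-2L_t}$. Such errors almost surely have a finite sum of learning rates. Hence $b_j\le2L_t/g_j+C\sqrt{1+S_t}$. Summing over $j$ gives $S_t\le CL_t+C\sqrt{1+S_t}$, as required. □

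### 4.2. Exact Asymptotics for the Standard RBM

**Theorem 9.** *Let $A=B=\{0,1\}$, let $x$ contain at least three ones, and let $r$ be the number of active units. For all $w_0$ and $k_t$, the following hold almost surely in the original coordinates.*

1. *We have $b_j/\log T_t\to(2x_j-1)/(r+1)$. For active units, $c_i$ and $W_i-b$ converge.*
2. *We have $P_{w_t}^k(x,y)/p(y;w_t)\to1$, uniformly in $y$ and $k\ge1$.*
3. *The loss satisfies*

$$f(w_t)=T_t^{-1+o(1)},\qquad \sum_{s<t}\gamma_sf(w_s)\sim\frac m{r+1}\log T_t. \tag{16}$$

*If $w_0=0$, then $r=n$.*

*Proof.* We work in oriented coordinates, where $g_j=\beta=1$ and $d\in\{0,1\}^m$. Suppose first that $r\ge1$.

Let $V$ be the difference between the parameter vectors of two active units. Both have $\tau(a)\to1$. Since $\tau$ is increasing, the terms containing $\tau(a')$ contribute nonpositively to $V\cdot\Delta V$. Thus

$$\Delta\|V\|^2\le\big(o(1)\|V\|+C\big)\,\Delta S.$$

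By (7), $\|V\|=o(L)$.

Suppose $x_j=1$. At a step with $d_j=1$, an active unit has $\Delta W_{ij}=\tau(a_i)\Delta b_j$. By Lemma 6, $W_{ij}\ge b_j-o(L)$. Then (12) gives $\sum_{i\text{ active}}W_{ij}\ge L/2-o(L)$. There are at least three such $j$, so

$$\sum_{i\text{ active}}a_i\ge\tfrac32L-o(L). \tag{17}$$

If a sample has $a'_i\le L/(8r)$ for one active unit, the same holds up to $o(L)$ for all of them. By (13) and (17), it then has $M_t(y_t)\ge5L/4$ for large $t$. By Lemma 2, these steps have a finite sum of learning rates.

At the remaining error steps, $\tau(a_i)$ and $\tau(a'_i)$ are $1-O(e^{-L/(8r)})$. Also $\sum_te^{-L_t/(8r)}\Delta S_t<\infty$, because $L_t\ge S_t/C$. By (9), $c_i$ and $W_i-b$ converge.

From now on let $r\ge0$. Equations (12)–(14) give $(r+1)b_j\ge L-o(L)$ and

$$M_t(y)=b\cdot d+r\min\{b\cdot d,\ b\cdot x\}+O(\sqrt L). \tag{18}$$

So $M_t(y)\ge\min\{(r+1)b_j,\,5L/4\}-o(L)$ whenever $d_j=1$. Fix $0<\varepsilon<1/8$. By Lemma 2, apart from a finite total, $b_j$ increases only while $(r+1)b_j\le(1+2\varepsilon)L$. This proves part 1.

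Every visible field is at least $b_j-O(\sqrt L)$, which tends to infinity. Hence $P_{w_t}^k(y,x)\to1$ uniformly in $y$ and $k$. Part 2 follows from (4) and $p(x;w_t)\to1$.

By (18), $M_t(y)=L+o(L)$ if $y$ differs from $x$ in one coordinate, and $M_t(y)\ge2L-o(L)$ if it differs in more. This gives the first formula in (16). With Lemma 2, it also gives
$$S_t=\sum_jb_j+O(1)\sim \frac{mL_t}{r+1}.$$
By part 2, $\mathbb P(y_t\ne x\mid\mathcal F_t)\sim f(w_t)$. Lemma 1 now gives the second formula.

Finally, let $w_0=0$. Induction in (9) shows that all oriented parameters are nondecreasing. Hence $\tau(a_i)\ge1/2$, and $W_{ij}\ge b_j/2$ when $x_j=1$. By part 1 and Lemma 6, no unit is passive. □

Thus, from zero initial weights, one Gibbs step and exact sampling give the same cumulative loss to leading order.

### 4.3. Necessity of the Condition on the Encoding

**Theorem 10.** *Let the encoding satisfy (8) and not be regular, and let $q\ge0$. There exist $m,n$, an extreme example $x$, a vector $v$, and $\kappa>0$ with the following property.*

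*For all $K,\rho,\delta>0$ there is $R_0$, depending on the learning rates only through $\bar\gamma$, such that if*

$$R\ge R_0,\qquad\|w_0-v\log R\|\le\rho,\qquad k_t\le K(1+T_t)^q,$$

*then with probability at least $1-\delta$,*

$$\frac{w_t}{\log T_t}\to v,\qquad p(\bar x;w_t)\to1,\qquad\frac{f(w_t)}{\log T_t}\to\kappa. \tag{19}$$

*Proof.* We construct the machine, estimate the chain near the ray through $v$, and show that the weights stay near that ray.

*The machine.* Since (I) fails, $B$ has values of both signs. Orient it so that $0<\beta=\max B\le\bar\beta=-\min B$. Let $g$ be the gap between its two largest values. For an oriented example, put

$$z(y)=\sum_jy_j/g_j,\qquad X=z(x),\qquad\bar X=-z(\bar x).$$

There is an example with $X>0$ and $\bar\beta\bar X>\beta X$. If both extreme values of $A$ are nonzero, take a single coordinate equal to one of smallest modulus. The inequality is strict because (II) fails. If $0$ is an extreme value, take one nonzero coordinate and sufficiently many zero coordinates.

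Choose $n$ so that, with $N=1+n\beta^2$,

$$\bar X\,(n\beta\bar\beta-1)>XN. \tag{20}$$

Repeating the coordinates of the example preserves (20). We can therefore also arrange

$$\min\Big\{\frac{g\beta X}{4N},\ \frac X4\Big\}\ge q+2. \tag{21}$$

Let $v$ have entries $b_j=1/(Ng_j)$, $W_{ij}=\beta/(Ng_j)$, and $c_i=0$. Then

$$-E(y,h;v)=z(y)\Big(1+\beta\sum_ih_i\Big)\Big/N.$$

By (20), the unique maximizer is $(\bar x,-\bar\beta\mathbf 1)$. The maximum over $h$ at $y=x$ is $X$. Hence the first limit in (19) implies the other two, with $\kappa=\bar X(n\beta\bar\beta-1)/N-X$.

*The chain.* Until the last paragraph of the proof, constants are deterministic and independent of $R$. Put $\ell_t=\log(R+T_t)$ and $\theta_j=b_j+\beta\sum_iW_{ij}$. Let $\zeta$ be the first time that $\|w_t-\ell_tv\|>\varepsilon\ell_t$. Fix $\varepsilon$ so small that, for $t<\zeta$,

$$\frac{\ell_t}2\le g_j\theta_j\le\frac{3\ell_t}2,\qquad c_i+W_i\cdot y\ge\frac{\beta X\ell_t}{4N}\quad\text{whenever }z(y)\ge\frac X2. \tag{22}$$

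Call a visible state good if $z(y)\ge X/2$, and a hidden state good if $h=\beta\mathbf 1$. Note that
$$p(y\mid\beta\mathbf 1;w_t)\le e^{-\theta\cdot d}\le e^{-\ell_t(X-z(y))/2}.$$
By (21) and (22), a half-step from a good state gives a good state, except with probability $Ce^{-(q+2)\ell_t}$.

Append one hidden draw to the chain. For $t<\zeta$, all $2k_t+1$ half-steps give good states, except with probability $Ce^{-2\ell_t}$. This has two consequences.

First, $\beta-\tau(a_i)$ and $\mathbb E[\beta-\tau(a_i')\mid\mathcal F_t]$ are at most $Ce^{-2\ell_t}$. Let $H$ be the total variation, up to time $\zeta$, of all the sequences $c_i$ and $W_i-\beta b$. By (9),

$$\mathbb EH\le C\sum_t\frac{\gamma_t}{(R+T_t)^2}\le\frac CR. \tag{23}$$

Second, the law of $y_t$ is within $Ce^{-2\ell_t}$ of $p(\cdot\mid\beta\mathbf 1;w_t)$. By (22), for large $R$ and $t<\zeta$,

$$C^{-1}e^{-g_j\theta_j}\le\mathbb E[d_j\mid\mathcal F_t]\le Ce^{-g_j\theta_j}. \tag{24}$$

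*The weights.* For each $j$, put

$$u_t=Ng_j\Big(b_j(0)+\sum_{s<t}\gamma_s\mathbb E[d_j(s)\mid\mathcal F_s]\Big),$$

so that $u_0=\log R+O(1)$. Choose $0<\eta\le1/2$ with $4\eta\|v\|\le\varepsilon/2$. By Lemma 1 and (23), for large $R$ the following event has probability at least $1-\delta$:

$$H\le1,\qquad|Ng_jb_j(t)-u_t|\le\eta u_t+C\quad\text{for all }j,t. \tag{25}$$

On this event, $g_j\theta_j=Ng_jb_j+O(1)$ up to time $\zeta$. By (24),

$$C^{-1}\gamma_te^{-(1+\eta)u_t}\le\Delta u\le C\gamma_te^{-(1-\eta)u_t}\qquad(t<\zeta).$$

The increments of $u$ are bounded. Hence $\Delta e^{(1+\eta)u}\ge\gamma_t/C$ and $\Delta e^{(1-\eta)u}\le C\gamma_t$. Summing gives

$$\frac{\ell_t}{1+\eta}-C\le u_t\le\frac{\ell_t}{1-\eta}+C\qquad(t\le\zeta).$$

With (25), this yields $\|w_t-\ell_tv\|\le4\eta\|v\|\ell_t+C$ for $t\le\zeta$. For large $R$ the right side is less than $\varepsilon\ell_t$, so $\zeta=\infty$.

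On the same event, Lemma 1 almost surely gives (25) for arbitrarily small $\eta$, now with a random $C$. Repeating the estimate proves $w_t/\ell_t\to v$. □

Theorems 7 and 10 give the dichotomy.

**Corollary 11.** *Fix a finite $k_t=k\ge1$, learning rates satisfying (3), and an encoding satisfying (8). The following are equivalent.*

1. *The encoding is regular.*
2. *For all $m,n,w_0$ and extreme $x$, $f(w_t)$ almost surely has a finite limit.*
3. *For all $m,n,w_0$ and extreme $x$, $p(x;w_t)\to1$ almost surely.*

For example, take $A=\{-\mu,1-\mu\}$ and $B=\{-\lambda,1-\lambda\}$ with $\mu,\lambda\in[0,1]$. All these encodings define the same distributions and the same Gibbs chains. They are regular exactly when $\lambda\in\{0,1\}$ or $\mu=\lambda=1/2$.

For nonregular encodings, Theorem 10 also shows that the schedule in Corollary 4 cannot be replaced by one power of $T_t$ valid for all machines.

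The failure does not require large initial weights.

**Corollary 12.** *Let $A=\{0,1\}$ and $B=\{-1,1\}$. Let $x$ have $X$ ones, where*

$$X\ge4(n+1),\qquad(n-1)(m-X)>(n+1)X.$$

*For every fixed finite $k$ and Lebesgue almost every $w_0$, with positive probability $p(\bar x;w_t)\to1$ and $f(w_t)\to\infty$.*

*Proof.* Conditions (20) and (21) hold with $q=0$, and $\tau=\tanh$. Every finite sequence of samples has positive probability. It therefore suffices to find one that leads into a ball of Theorem 10, up to the signs of the hidden units.

After any fixed finite sequence, $a_i$ is a nonconstant analytic function of $w_0$, since it differs from its initial value by a bounded amount. Discarding a null set, we may assume it never vanishes. Let $I=\{j:x_j=1\}$. To *flip $j$* means to choose the sample that differs from $x$ only at $j$. Flipping $j\in I$ gives

$$\Delta W_j=\gamma\tau(a),\qquad\Delta a=\gamma\,[Q\tau(a)-(Q-1)\tau(a-W_j)]. \tag{26}$$

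Call a unit *locked* if $Q\tau(|a|)\ge Q-1/2$. Every flip in $I$ increases $|a|$ of a locked unit by at least $\gamma/2$. We can thus lock the units one at a time using flips in $I$.

If $aW_j\ge0$ for some $j\in I$, repeated flips of $j$ preserve this inequality and increase $|a|$ by at least $\gamma\tau(|a|)$. The unit then locks.

Otherwise, by symmetry, $a>0>W_j$ for all $j\in I$. Choose distinct $j,l\in I$, with $W_l=-2\mu<0$, and flip $j$ while these signs persist. Then $W_l$ does not increase, so any change of sign leads to the preceding case.

If the signs persist forever, (26) gives $\sum\gamma\tau(a)<\infty$, and $a$ becomes arbitrarily small. At such a time, switch to flipping $l$. While $a>0$ and $W_l\le-\mu$, we have $\Delta a\le-\kappa\gamma$, with $\kappa$ depending only on $\mu$ and $Q$. During this period $W_l$ increases by at most $\tau(a_0)(a_0/\kappa+\bar\gamma)$, where $a_0$ is the value at the switch. For small $a_0$ this is below $\mu$. So $a$ becomes negative while $W_l<0$, which is again the preceding case.

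Once all units are locked, orient them so that $a_i>0$. Always flip the $j\in I$ with the smallest $b_j$. The biases in $I$ then stay a bounded distance apart and grow linearly in $T_t$, and every $a_i$ grows at least linearly. By (9), $c_i\ge-C$ and $W_{ij}\ge b_j-C$ for $j\in I$, so $a_i'$ also grows at least linearly. Therefore $c_i$ and $W_i-b$ remain bounded.

Stop when these biases are $s+O(1)$, with $s$ large. Raise each remaining oriented bias to $s+O(1)$ by single flips. As long as $c_i$ and $W_i-b$ have changed by at most $1$ in this phase, we have $a_i,a_i'\ge(X-1)s-C$. Their total change in this phase is therefore $O(se^{-2s})$.

We arrive at $w=Nsv+O(1)$, with the bound independent of $s$. Apply Theorem 10 to the remaining learning rates with $R=e^{Ns}$. □

For instance, Corollary 12 applies to a $28\times28$ binary image with 150 ones and any $2\le n\le36$. With 0/1 hidden units, the same image is always learned.

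### 4.4. Consistency of the Fixed Points

For examples that are not extreme we have no convergence theorem. The fixed points are nevertheless unbiased, for arbitrary finite alphabets.

**Proposition 13.** *For any $x\in A^m$ and $k\ge1$, every zero of the expected CD update is a global maximizer of $p(x;w)$.*

*Proof.* At a zero, $\mathbb Ed=0$, and (9) gives $\mathbb E[\tau(a_i')d]=0$. Hence
$$\mathbb E\big[(\tau(a_i)-\tau(a_i'))(a_i-a_i')\big]=0.$$
The sample has full support and $\tau$ is strictly increasing, so $W_i=0$. The sample is then exact and comes from a product model with mean $x$. By concavity, this model maximizes the likelihood among models with $W=0$.

For any $w'$, the function $F(\cdot;w')$ is convex on $\mathbb R^m$. With $u=\nabla_yF(x;w')$, it follows that $p(x;w')\le1/\sum_ye^{u\cdot(y-x)}$. The right side is the likelihood of the product model with bias $u$. □

## 5. Conclusions

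For one extreme training example and alphabets whose ranges contain zero, we have determined when CD needs a growing Gibbs chain. With a regular encoding, one step gives almost sure convergence of the likelihood to its global optimum from every initial point. Neither the mixing condition nor the square-summability condition of [11] is needed. With any other encoding, no fixed power of the training time suffices for all machines, and the learned distribution can concentrate on the negative of the example. The reconstruction errors obey the same logarithmic bound in both cases, so a small reconstruction error does not distinguish success from failure.

Convergence for examples with interior values, and the classification of alphabets whose ranges exclude zero, are not settled here.
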